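# A polylog(k)-approximation algorithm for the metric k-level capacitated facility location problem with unit demands and integer capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric $k$-level facility location problem with unit demands and hard integer capacities. The approximation factor of Du, Wang and Xu for this problem grows linearly with $k$. We give a deterministic combinatorial algorithm with factor $O(\log^{16}k)$ for $k\ge2$. The factor depends on the number of levels alone, no capacity is exceeded, and the running time is polynomial even when $k$ is part of the input.

**Keywords** Multilevel facility location · Hard capacities · Approximation algorithm · Recursive greedy

## 1 Introduction

An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) has a set $D$ of clients and disjoint sets $F_1,\dots,F_k$ of facilities, with union $F$. A metric $c$ is given on $D\cup F$, and distinct points may be at distance zero. Facility $i$ has an opening cost $f_i\ge0$ and an integer capacity $u_i\ge0$, and can be opened only once. Each client has one unit of demand, which must visit an open facility on each of the levels $1,\dots,k$ in turn. We assume that every level has total capacity at least $|D|$.

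Let $\mathcal P=F_1\times\dots\times F_k$. For $p=(i_1,\dots,i_k)\in\mathcal P$ put $c_{jp}=c_{ji_1}+\sum_{t=2}^kc_{i_{t-1}i_t}$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{i\in F}f_iy_i+\sum_{j\in D}\sum_{p\in\mathcal P}c_{jp}x_{jp}\\
\text{s.t.}\quad&\sum_{p\in\mathcal P}x_{jp}=1&&(j\in D),\\
&\sum_{j\in D}\sum_{p\ni i}x_{jp}\le u_iy_i&&(i\in F),\\
&x\ge0,\qquad y\in\{0,1\}^F.
\end{aligned}
$$

For fixed $y$ this is a minimum-cost flow problem, so $x$ can be taken integral.

Constant factors are known when either the capacities or the extra levels are removed.

- *No capacities.* Shmoys et al. (1997) gave the first constant factor for one level. For any number of levels, Aardal et al. (1999) obtained the factor 3 by LP rounding, and Ageev et al. (2005) obtained 3.27 combinatorially.
- *One level with hard capacities.* Local search gives a constant factor (Pál et al. 2001), which was lowered to $3+2\sqrt2+\varepsilon$ by Zhang et al. (2005) and to $5+\varepsilon$ by Bansal et al. (2012). An et al. (2017) gave an LP-based constant factor, and Dabas (2026) gave a constant factor with outliers.
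- *Many levels with hard capacities.* The closest work is that of Du et al. (2010). They solve a one-level problem for each level and obtain the factor $k+2+\sqrt{k^2+2k+5}+\varepsilon$, which is about $2k+3$. We know of no published sublinear factor. The related problem of buying capacitated arcs to carry a flow in a general directed network is as hard to approximate as label cover (see Chakrabarty et al. 2015).

We reduce the dependence on $k$ from linear to polylogarithmic. For the problem as defined above and any $k\ge2$, we compute in polynomial time a feasible solution that costs at most $O(\log^{16}k)$ times the opening cost plus $O(\log^5k)$ times the connection cost of an optimal solution.

Treating the levels separately can charge the optimal connection cost $k$ times. We start from such a solution and shorten its routes by opening more facilities. The difficulty is that a saving may require many openings at once, on different levels and in distant places. Our algorithm therefore does not try to measure savings. It cuts the current routes into unit steps and gives every step a budget. Steps that are close together use their budgets to buy short paths through intervals of nearby levels. A duality argument shows that these purchases, taken together, lower the connection cost by an inverse polylogarithmic fraction. The clients are always routed by a minimum-cost flow, so the capacities hold exactly.

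Several ingredients come from earlier work. The starting solution follows Du et al. (2010). Opening extra facilities to lower the connection cost goes back to Guha and Khuller (1999), and decomposing the difference of two flows is standard in capacitated local search (Chudak and Williamson 1999). Our subroutine combines recursive greedy (Charikar et al. 1999) with exponential prices (Awerbuch et al. 1993). Its analysis groups paths around disjoint leaders, as in Aardal et al. (1999). The count in Lemma 3.4 was suggested by the analysis of monotonicity tests (Ergün et al. 2000).

## 2 The algorithm

We use two known results.

**Lemma 2.1** (Zhang et al. 2005) *The metric 1-CFLP has a deterministic polynomial-time 6-approximation algorithm.*

**Lemma 2.2** (Awerbuch and Peleg 1990) *Given a metric on $N$ points, a radius $R>0$ and an integer $h\ge1$, one can construct in deterministic polynomial time a family of sets of diameter at most $4hR$ such that every ball of radius $R$ is contained in one of the sets and every point lies in $O(hN^{1/h})$ of them.*

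We write $F^{\mathrm{SOL}}$ and $C^{\mathrm{SOL}}$ for the opening and connection costs of a solution SOL, OPT for the optimal value, and $n$ for the input length. We put $f(X)=\sum_{i\in X}f_i$. Logarithms are to base 2 unless another base is shown.

We may append copies of the last level, with the same locations and capacities and with zero opening costs. Solutions can be transferred in both directions without increasing either cost. So we assume that $k=2^L$ with $L\ge2$. Let $\kappa$ be the power of two with $L\le\kappa<2L$, and set

$$
h=\Big\lceil\frac L{\log\kappa}\Big\rceil,\qquad \eta=1+\frac1h,\qquad\theta=\frac1{64(h+1)},\qquad\alpha=36\kappa h^3,
$$

$$
\lambda=800\alpha,\qquad\Lambda=64L\lambda,\qquad\tau=\lceil\log(2^{17}kL\Lambda)\rceil,\qquad\delta=\frac{\theta}{2^{17}\tau L^2}.
$$

Then $h\le L$, $\eta^h\ge2$, $\eta^{h+1}\le4$ and $\Lambda=O(L^5)$. Also $1/\delta$ is an integer of size $O(L^4)$.

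A *window* is a set of levels $I=(l,m]=\{l+1,\dots,m\}$ whose size is a power of two that divides $l$. Each level lies in $L+1\le2L$ windows. A window $J$ with $|J|>1$ splits into $\min\{\kappa,|J|\}$ windows of equal size, called its *parts*. Repeated splitting reaches single levels after at most $h$ stages.

Next we discretize the metric. Let $T>0$ be a guess for OPT and let $W=(k+1)|D|$. For distinct $v,v'\in D\cup F$ put

$$
d(v,v')=\min\big\{14kW,\ \max\{1,\lceil Wc_{vv'}/T\rceil\}\big\}.
$$

This is a metric. Join each pair $v,v'$ by its own path of $d(v,v')$ unit edges. The resulting graph $G$ has polynomial size, and its shortest-path metric extends $d$. From now on, distances and lengths refer to $d$.

A *route* is a sequence $(i_0,i_1,\dots,i_k,i_{k+1})$ with $i_0,i_{k+1}\in D$ and $i_t\in F_t$ for $1\le t\le k$. A *routing* $z$ consists of $|D|$ routes such that each client starts one route and ends one route, and each facility $i$ lies on $z_i\le u_i$ routes. Let $\Phi(X)$ be the least total length of a routing whose facilities lie in $X$. It is computed by minimum-cost flow.

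We view a route as a walk on *states* $(v,t)$, where $v$ is a vertex of $G$ and $t\in\{0,\dots,k\}$ is the *time*. At time $t$ the walk follows the path that joins $i_t$ to $i_{t+1}$. Each traversal of a unit edge is a *step*. At facility $i_t$ the walk makes a *pass* from $(i_t,t-1)$ to $(i_t,t)$. A step $s$ has a time $t(s)$ and a starting vertex $v(s)$, called its *position*.

Given a routing $z$ of length $M$ and a window $I=(l,m]$, let $A_I$ be the set of steps $s$ of $z$ with $l-|I|\le t(s)\le m+|I|$. A step lies in at most four of these sets for each window size, so

$$
\sum_I|A_I|\le8LM.\tag{1}
$$

We now describe what the steps can buy. Fix $z$ and a positive integer $r$, called the *scale*, and put

$$
B=2^{11}h^2L^3\Lambda T/M,\qquad b_i=2r(u_i-z_i).
$$

A *path over* a window $J$ consists of one facility with $b_i>0$ from each level of $J$. Its length is the sum of the distances between consecutive facilities. A *bundle* $\beta$ is a multiset of paths over one window, and its *size* is the number of paths. Let $\operatorname{len}(\beta)$ be its total length, $f(\beta)$ the opening cost of the set of its facilities, and $w_i^\beta$ the number of its paths through $i$. Bundles serve only to select facilities and need not respect capacities.

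For a vector $w$ of nonnegative integer loads on the facilities with $b_i>0$, define

$$
\psi_i(w)=\Big(1+\frac\theta{b_i}\Big)^{w_i},\qquad\Psi_i(w)=\sum_{e=0}^{w_i-1}\Big(1+\frac\theta{b_i}\Big)^e,\qquad\Psi(w)=\sum_i\Psi_i(w).
$$

Thus $\psi_i$ is the price of the next unit of load on $i$, $\Psi_i$ is the total paid so far, and

$$
b_i(\psi_i(w)-1)=\theta\Psi_i(w).\tag{2}
$$

The cost of a bundle at load $w$ is

$$
\operatorname{cost}_w(\beta)=\frac{f(\beta)}B+\frac{\operatorname{len}(\beta)}{\alpha r}+\frac{\Psi(w+w^\beta)-\Psi(w)}k.\tag{3}
$$

Finally, for each $\rho\in\{r,r/2,\dots,r/k\}$ apply Lemma 2.2 to $F$ with radius $3h\rho$. This gives sets of diameter at most $12h^2\rho$. Let $\mathcal K_r$ be the union of these $L+1$ families.

**Procedure 2.3** $\mathrm{Build}(J,S,a,w)$

**Input.** A window $J$, a nonempty set $S\subseteq F$, a power of two $a\ge1$, and a load vector $w$.

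**Output.** A bundle of size $a$ over $J$ with facilities in $S$, or failure. Failure has infinite cost.

**Step 1.** *Handling one level.* If $J=\{t\}$, return the cheapest bundle that consists of $a$ copies of one facility $i\in S\cap F_t$ with $b_i>0$. Fail if there is none.

**Step 2.** *Defining a trial.* A trial for a part $J'$ of $J$ and a threshold $\Theta$ starts with $w'=w$ and no paths. It goes through all pairs $(a',K)$ in nonincreasing order of $a'$, where $a'\in\{a,a/2,\dots,1\}$ and $K\in\mathcal K_r$ meets $S$. For each pair it repeats the following while it holds fewer than $a$ paths.

- Compute $\beta=\mathrm{Build}(J',S\cap K,a',w')$.
- If $\operatorname{cost}_{w'}(\beta)\le\Theta a'$, collect the paths of $\beta$ and add $w^\beta$ to $w'$. Otherwise reject $\beta$ and go to the next pair.

The number of missing paths is always a multiple of $a'$, so at most $a$ paths are collected. The trial *succeeds* if it collects $a$ paths.

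**Step 3.** *Choosing thresholds.* Consider the integer powers of $\eta$ from the largest one below $1/k$ to the smallest one above
$$f(F)/B+k\operatorname{diam}(S)+2^{a+\|w\|_\infty}.$$
By (3), the lowest threshold rejects every bundle, and the highest accepts every bundle that is returned. If the highest threshold fails for some part, then fail. Otherwise, for each part, use bisection to find a threshold $\Theta$ whose trial succeeds while the trial for $\Theta/\eta$ fails.

**Step 4.** *Joining the parts.* Keep the $a$ paths of this successful trial for each part. Concatenate them arbitrarily into $a$ paths over $J$, and return the resulting bundle.

**Algorithm 2.4**

**Input.** An instance of the $k$-CFLP.

**Output.** A feasible solution ALG.

**Step 1.** *Finding a starting solution.* For each $t$, apply Lemma 2.1 to the clients $D$ and the facilities $F_t$, with metric $c$ and opening costs $kf_i$. Let $X_0$ be the set of all facilities opened. Let $T_0$ be the cost of the best solution of the $k$-CFLP that opens exactly $X_0$. If $T_0=0$, return that solution.

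**Step 2.** *Guessing the optimum.* For each $T\in\{2^{-e}T_0:e=0,\dots,L+4\}$, construct $d$. If $\Phi(X_0)\le13kW$, set $X=X_0$ and perform Step 3.

**Step 3.** *Opening more facilities.* Repeat the following *round* at most $(L+4)/\delta$ times, as long as $\Phi(X)>3\Lambda W$.

Compute a routing $z$ through $X$ of length $M=\Phi(X)$, and keep it fixed during the round. The *scales* of the round are $1,2,4,\dots$, up to the first power of two that is at least $2M$. For each window $I$, begin with all steps of $A_I$ unmarked, and run the following *phase* $(I,r)$ for each scale $r$ in increasing order. Marks persist between phases of the same window.

- Set $w=0$.
- Look for a set $K\in\mathcal K_r$ and a power of two $a$ such that at least $a$ unmarked steps of $A_I$ have positions within distance $r$ of $K$, and $\beta=\mathrm{Build}(I,K,a,w)$ satisfies $\operatorname{cost}_w(\beta)\le192a$.
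- If such a pair exists, *buy* $\beta$: add its facilities to $X$, mark $a$ of those steps, and add $w^\beta$ to $w$. Then look again. Otherwise end the phase, and call its final load vector $w^{I,r}$.

**Step 4.** *Constructing the solution.* Each final set $X$, together with a minimum-cost assignment of the clients under $c$, is a *candidate*. Return the cheapest candidate.

## 3 Analysis

**Theorem 3.1** *For the metric $k$-CFLP with unit demands, integer capacities and $k\ge2$, Algorithm 2.4 runs in time polynomial in the input length, with an exponent independent of $k$. It returns a feasible solution with*

$$
F^{\mathrm{ALG}}+C^{\mathrm{ALG}}\le O(\log^{16}k)\,\mathrm{OPT}.
$$

*More precisely, if $\mathrm{OPT}>0$, some candidate has opening cost $O(\log^{16}k)\,\mathrm{OPT}$ and connection cost $O(\log^5k)\,\mathrm{OPT}$.*

The main task is to show that, for a correct guess $T$, each round multiplies $\Phi(X)$ by at most $1-\delta$. We begin with a single phase. If many steps remain unmarked although short paths are available to them, then the facilities on these paths must be expensive or heavily loaded.

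**Lemma 3.2** *Let $U\subseteq A_I$ be a set of steps that are unmarked at the end of phase $(I,r)$. Suppose that each $s\in U$ is given a path over $I$ of length at most $r$, whose facilities are within distance $r$ of $v(s)$. Suppose that each facility $i$ lies on $n_i\le b_i$ of these paths, and let $Z=\{i:n_i>0\}$. Then*

$$
|U|\le\frac{128h^2L^2f(Z)}B+\frac\theta k\sum_{i\in Z}\Psi_i(w^{I,r}).
$$

*Proof* Let $J$ range over $I$, its parts, their parts, and so on. The *height* of $J$ is the number of splitting stages needed to reach single levels. It is at most $h$, and windows of equal height are disjoint.

For $s\in U$, consider the portion of its path over $J$. Let $f_J(s)$ be the opening cost of this portion. Let $\rho_J(s)$ be the least of $r,r/2,\dots,r/k$ that is at least its length. Summing over the windows of any one height gives

$$
\sum_J\rho_J(s)\le2r+k\cdot\frac rk=3r.\tag{4}
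$$

*Forming groups.* For each $J$, divide $U$ into classes according to $\rho_J(s)$ and $\lfloor\log_\eta f_J(s)\rfloor$, where the latter is $-\infty$ if $f_J(s)=0$. In each class choose a maximal set of *leaders* whose portions share no facility. Attach every other member of the class to a leader whose portion meets its own. This partitions $U$ into the *groups* of $J$.

For a group $P$ of $J$, let $\rho(P)$ be the common value of $\rho_J$, and put $\sigma(P)=\max_{s\in P}f_J(s)/B$. Then

$$
\sigma(P)\le\eta f_J(s)/B\qquad\text{for every }s\in P.\tag{5}
$$

Let $s$ be the leader of $P$, and suppose that $f_J(s)>0$. At least half of $f_J(s)$ comes from facilities $i$ with $f_i\le f_J(s)\le2kf_i$. Charging $4f_i/B$ to each of them pays for $\sigma(P)$. For fixed $J$ and $i$, these inequalities allow at most $(L+1)(\log_\eta(2k)+2)\le8hL^2$ classes, and each class has at most one leader through $i$. There are at most $2h$ heights. Hence

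$$
\sum_J\ \sum_{P\text{ group of }J}\sigma(P)\le64h^2L^2f(Z)/B.\tag{6}
$$

We attach to each group a set $R(P)$ of facilities and, for each load vector $w$, a value $V_w(P)$. A group of height zero consists of the steps whose paths use one facility $i$. For it, set $R(P)=\{i\}$ and $V_w(P)=|P|\psi_i(w)/k$. For a group $P$ of a higher window $J$, let $Q$ range over those groups of the parts of $J$ that meet $P$, and set

$$
R(P)=\bigcup_QR(Q),\qquad V_w(P)=\frac{|P|\rho(P)}{3hr}+\sum_Q\frac{|P\cap Q|}{|Q|}\big(V_w(Q)+2\sigma(Q)\big).\tag{7}
$$

The facilities on the portions of members of $P$ belong to $R(P)$. They are within distance $3\rho(P)$ of each other, because every portion meets that of the leader. Moreover, $\rho(Q)\le\rho(P)$ in (7). By induction on the height $g$, all of $R(P)$ is within distance $3g\rho(P)$ of each of these facilities. So there is a set $K(P)\in\mathcal K_r$ that contains $R(P)$ and has diameter at most $12h^2\rho(P)$.

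When (7) is summed over the groups $P$ of $J$, the coefficients of each $Q$ add up to one. Thus $\sum_PV_w(P)$ equals $\frac1k\sum_in_i\psi_i(w)$, taken over the facilities on the levels of $J$, plus a term independent of $w$. Each $V_w(P)$ is nondecreasing in $w$. By (2) and $n_i\le b_i$,

$$
\sum_{P\text{ group of }J}\big(V_{w'}(P)-V_w(P)\big)\le\frac\theta k\big(\Psi(w')-\Psi(w)\big)\qquad\text{for }w'\ge w.\tag{8}
$$

*Bounding the cost of Build.* Let $P$ be a group of a window $J$ of height $g$. Let $S\supseteq R(P)$ have diameter at most $12h^2\rho(P)$, and let $a\le|P|$ be a power of two. We claim that, for every $w$,

$$
\operatorname{cost}_w\big(\mathrm{Build}(J,S,a,w)\big)\le\eta^{3g+1}\Big(\frac{a}{|P|}V_w(P)+\sigma(P)\Big).\tag{9}
$$

Note that $\eta^{3g+1}\le64$. If $g=0$ and $R(P)=\{i\}$, then $a\le b_i$, so $(1+\theta/b_i)^a\le\exp(\theta)\le\eta$. Therefore $a$ copies of $i$ cost at most $\sigma(P)+\eta a\psi_i(w)/k$, which proves (9).

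Now let $g>0$, and write $\gamma=\eta^{3g-2}$. Fix a part $J'$, and let $Q$ range over its groups that meet $P$. Let $a_Q$ be the largest power of two not exceeding $\min\{a,|Q|\}$, so that $1/a_Q\le2/|Q|+1/a$. The induction hypothesis applies to every call made for the pair $(a_Q,K(Q))$. In particular, such calls never fail, so the trial with the highest threshold succeeds.

Suppose that a trial with threshold $\Theta$ fails, ending with load $w'$. It has rejected a bundle for every pair $(a_Q,K(Q))$, at a load no greater than $w'$. Hence

$$
\Theta<\gamma\Big(\frac{V_{w'}(Q)+2\sigma(Q)}{|Q|}+\frac{\sigma(Q)}a\Big)\qquad\text{for every }Q.\tag{10}
$$

The accepted bundles cost at most $\Theta a$ in total, so $(\Psi(w')-\Psi(w))/k\le\Theta a$. Multiply (10) by $a|P\cap Q|/|P|$ and sum over $Q$. Using (8) and $a\le|P|$, we obtain $\Theta a<\gamma(E(J')+\theta\Theta a)$, where

$$
E(J')=\frac a{|P|}\sum_Q\frac{|P\cap Q|}{|Q|}\big(V_w(Q)+2\sigma(Q)\big)+\sum_Q\frac{|P\cap Q|}{|P|}\sigma(Q).
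$$

Since $\gamma\theta\le1/(h+1)$, every failing threshold satisfies $\Theta a<\gamma\eta E(J')$. The bundles kept for $J'$ therefore cost at most $\gamma\eta^2E(J')$ in total.

When bundles are combined, the price terms of (3) telescope and the opening costs are subadditive. Joining the parts adds length at most $a\kappa\operatorname{diam}(S)$, which costs at most $a\rho(P)/(3hr)$. By (5), the last sums in the expressions $E(J')$ add up, over all parts $J'$, to at most $\eta\sigma(P)$. Comparing with (7), the total cost is at most $\gamma\eta^3(aV_w(P)/|P|+\sigma(P))$. This proves (9).

*Using the stopping rule.* Let $w=w^{I,r}$. Take a group $P$ of $I$, and let $a$ be the largest power of two not exceeding $|P|$. The steps of $P$ are unmarked and lie within distance $r$ of $K(P)$. As the phase has ended, $\mathrm{Build}(I,K(P),a,w)$ costs more than $192a$. By (9), we get $3|P|\le V_w(P)+2\sigma(P)$. Sum over $P$, expand (7), and apply (4) and (6):

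$$
3|U|\le|U|+\frac{128h^2L^2f(Z)}B+\frac1k\sum_{i\in Z}n_i\psi_i(w).
$$

By (2), $n_i\le b_i$ and $\sum_in_i\le k|U|$, the last term is at most $|U|+\frac\theta k\sum_{i\in Z}\Psi_i(w)$. The lemma follows. □

The next lemma puts the dual of the routing problem in a convenient form.

**Lemma 3.3** *Suppose that $Y\subseteq F$ admits a routing. There are 1-Lipschitz functions $q_0\ge q_1\ge\dots\ge q_k$ on the vertices of $G$ such that, with $\pi_i=q_{t-1}(i)-q_t(i)$ for $i\in F_t$,*

$$
\Phi(Y)\le\sum_{j\in D}\big(q_0(j)-q_k(j)\big)-\sum_{i\in Y}u_i\pi_i.
$$

*Proof* By flow integrality and LP duality, there are numbers $\varphi_j,\varphi'_j$ for $j\in D$ and $\xi_i\ge0$ for $i\in Y$ with two properties. First, $\Phi(Y)=\sum_j(\varphi_j-\varphi'_j)-\sum_{i\in Y}u_i\xi_i$. Second, for every route from $j$ to $j'$ through $Y$, the difference $\varphi_j-\varphi'_{j'}$ is at most the length of the route plus the sum of $\xi_i$ over its facilities. Define

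$$
q_k(v)=\min_{j\in D}\{d(v,j)+\varphi'_j\},\qquad q_{t-1}(v)=\min_{i\in Y\cap F_t}\{d(v,i)+\xi_i+q_t(i)\}.
$$

These functions are 1-Lipschitz. Consequently $d(v,i)+q_t(i)\ge q_t(v)$, which gives $q_{t-1}\ge q_t$. Finally, $q_0(j)\ge\varphi_j$, $q_k(j)\le\varphi'_j$, and $\pi_i\le\xi_i$ for $i\in Y$. □

For the next two lemmas, fix a guess $T\ge\mathrm{OPT}$ and a round, with routing $z$ of length $M>3\Lambda W$. Let $Y$ be the set of open facilities at the end of the round, and apply Lemma 3.3 to $Y$. We regard $q$ as a function on states. Let $\Delta$ be the sum of the net decreases of $q$ along the steps of $z$, so that $\Delta\le M$. Telescoping along the routes gives $\sum_j(q_0(j)-q_k(j))=\Delta+\sum_iz_i\pi_i$. All facilities of $z$ lie in $Y$, and therefore

$$
\Phi(Y)\le\Delta-\sum_{i\in Y}(u_i-z_i)\pi_i.\tag{11}
$$

Take an integral optimal solution, with facility set $X^*$, and return each client's unit from level $k$ to that client. This at most doubles the connection cost. The result is a routing $z^*$ of length $M^*\le3W<M/\Lambda$, because a routing is a sum of $W$ distances and $d\le Wc/T+1$.

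Take the walks of $z^*$ together with the reversed walks of $z$. At each facility, cancel upward passes of $z^*$ against reversed passes of $z$ until at most one kind remains. Every state has equal indegree and outdegree, so the remaining arcs split into closed walks. Fix such a decomposition. Call the reversed steps of $z$ *red* and the steps of $z^*$ *blue*. We identify each red step with the step of $z$ that it reverses, so a red step $s$ ends at $v(s)$. At most $u_i-z_i$ upward passes remain at facility $i$, and none remain outside $X^*$.

For a window $I=(l,m]$ put $\Pi_I=q_l-q_m$. This function is nonnegative and 2-Lipschitz. If the level of $i$ belongs to $I$, then $0\le\pi_i\le\Pi_I(i)$. A red step $s$ is *useful for $(I,r)$* if the following conditions hold.

1. The step $s$ belongs to $A_I$.
2. The number $r$ is the largest scale with $\lambda r\le\Pi_I(v(s))$.
3. Some segment of the closed walk of $s$ contains $s$, has at most $r$ steps, and visits time $l$ and later time $m$.

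A red step is *useful* if it is useful for some pair $(I,r)$. We now bound the number of useful steps from both sides.

**Lemma 3.4** *If $\Delta\ge M/2$, then more than $M/\Lambda$ steps are useful.*

*Proof* Call a red step *plain* if it is not useful. Let $s$ be plain, and let $s'$ be the next plain step on the same closed walk, possibly $s$ itself. Suppose that $s$ ends at the state $(v,t)$, that $s'$ begins at $(v',t')$, and that $g$ steps lie between them. We claim that

$$
q_t(v)-q_{t'}(v')\le15L\lambda g.\tag{12}
$$

If $t'\le t$, then $q_{t'}\ge q_t$, and the left side is at most $d(v,v')\le g$.

Let $t'>t$. Then an upward pass lies between $s$ and $s'$. The only arcs that enter the initial state of an uncancelled upward pass are blue steps, so $g\ge1$. The maximal windows contained in $(t,t']$ partition it, and there are at most $2L$ of them.

Let $I=(l,m]$ be one of these windows. By maximality, either $I=(0,k]$, or $l-|I|<t\le l$, or $m\le t'<m+|I|$. So one of $s,s'$, say $s''$, belongs to $A_I$. The segment from $s$ to $s'$, both included, visits time $l$ and later time $m$. It has $g+2\le\min\{3g,2M\}$ steps, so some scale lies between $g+2$ and $6g$. If $\Pi_I(v(s''))\ge6\lambda g$, this segment would make $s''$ useful. Hence

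$$
\Pi_I(v)\le6\lambda g+2(g+1)\le7\lambda g.
$$

Summing over the windows gives $q_t(v)-q_{t'}(v)\le14L\lambda g$. Since $d(v,v')\le g$, we obtain (12).

Let $\nu$ be the number of useful steps. The net change of $q$ around a closed walk is zero, and every step between consecutive plain steps is useful or blue. By (12), the total increase of $q$ along plain steps is at most $15L\lambda(\nu+M^*)$. Along a useful step, $q$ increases by at most one. The total increase along red steps is $\Delta$. Thus

$$
\frac M2\le\Delta\le16L\lambda(\nu+M^*)=\frac\Lambda4(\nu+M^*).
$$

As $M^*<M/\Lambda$, it follows that $\nu>M/\Lambda$. □

**Lemma 3.5** *If $\sum_{i\in Y}(u_i-z_i)\pi_i\le\delta M$, then fewer than $M/\Lambda$ steps are useful.*

*Proof* The *sites* of a bundle bought in phase $(I,r)$ are its facilities and the positions of the steps that it marks. They are within distance $(12h^2+2)r\le\alpha r$ of each other. Call the bundle *hot* if $\Pi_I(v)\ge\lambda r/2$ for some site $v$. Let $H_{I,r}$ be the total size of the hot bundles of phase $(I,r)$, and let $H=\sum_{I,r}H_{I,r}$.

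*Bounding $H$.* Let $\beta$ be a hot bundle of size $a$ over $I=(l,m]$. Choose a site $v$ as in the definition, and put $\Pi=\Pi_I(v)\ge400\alpha r$. If $(i_{l+1},\dots,i_m)$ is a path of $\beta$ of length $\ell$, the Lipschitz property gives

$$
\sum_{t\in I}\pi_{i_t}\ge q_l(i_{l+1})-q_m(i_m)-\ell\ge\Pi-2\alpha r-\ell.
$$

Since $\operatorname{len}(\beta)\le192a\alpha r$, we have $\sum_iw^\beta_i\pi_i\ge a(\Pi-194\alpha r)\ge a\Pi/2$. Every facility $i$ of $\beta$ satisfies $\lambda r/4\le\Pi/2\le\Pi_I(i)\le2\Pi$. Let $Y_I$ be the set of facilities of $Y$ on the levels of $I$. Summing over the hot bundles of the phase, we get

$$
H_{I,r}\le4\sum_{i\in Y_I:\ \Pi_I(i)\ge\lambda r/4}w_i^{I,r}\,\frac{\pi_i}{\Pi_I(i)}.\tag{13}
$$

After the first $\tau b_i/\theta$ units of load on $i$, each further unit has price at least $2^\tau$. Therefore

$$
w_i^{I,r}\le\frac{2\tau r(u_i-z_i)}\theta+2^{-\tau}\Psi_i(w^{I,r}).
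$$

For fixed $I$ and $i$, the scales for which $i$ occurs in (13) add up to at most $8\Pi_I(i)/\lambda$. Each step of $A_I$ is marked at most once over all phases of $I$, so (3) gives $\sum_r\Psi(w^{I,r})\le192k|A_I|$. Using also $\pi_i\le\Pi_I(i)$, we obtain

$$
\sum_rH_{I,r}\le\frac{64\tau}{\theta\lambda}\sum_{i\in Y_I}(u_i-z_i)\pi_i+768k\,2^{-\tau}|A_I|.
$$

Each level lies in at most $2L$ windows. By (1), the hypothesis, and the choice of $\delta$ and $\tau$,

$$
H\le\frac{128\tau L\delta}{\theta\lambda}M+6144kL\,2^{-\tau}M\le\frac M{16\Lambda}+\frac M{16\Lambda}=\frac M{8\Lambda}.\tag{14}
$$

*Counting the useful steps.* Assign each useful step $s$ to one pair $(I,r)$ for which it is useful. If $s$ is marked by the end of that phase, then it was marked at a scale at most $r$. Since $\Pi_I(v(s))\ge\lambda r$, the bundle that marked it is hot. At most $H$ useful steps are of this kind.

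Let $U_{I,r}$ be the set of the other steps assigned to $(I,r)$, where $I=(l,m]$. For each of them, follow the segment of condition 3 from time $l$ to time $m$, and take the first upward pass at each level of $I$. These passes occur in the order of their levels. Their facilities thus form a path over $I$ of length at most $r$, and lie within distance $r$ of the position of the step. A given pass can be taken only for the $r$ steps before it and the $r$ steps after it on its closed walk. So facility $i$ lies on at most $2r(u_i-z_i)=b_i$ of the paths, and Lemma 3.2 applies.

Let $Z_{I,r}\subseteq X^*$ be the set of facilities on these paths. Every $i\in Z_{I,r}$ satisfies $\Pi_I(i)\ge(\lambda-2)r$. Hence only hot bundles put load on $Z_{I,r}$ in phase $(I,r)$, and $\sum_{i\in Z_{I,r}}\Psi_i(w^{I,r})\le192kH_{I,r}$. As $192\theta\le2$, Lemma 3.2 yields

$$
|U_{I,r}|\le128h^2L^2f(Z_{I,r})/B+2H_{I,r}.
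$$

Unless $r$ is the largest scale, every $i\in Z_{I,r}$ also satisfies $\Pi_I(i)<(2\lambda+2)r<4(\lambda-2)r$. Thus, for each window, a facility belongs to $Z_{I,r}$ for at most two scales. It follows that $\sum_{I,r}f(Z_{I,r})\le4Lf(X^*)\le4LT$. By (14) and the choice of $B$, the number of useful steps is at most

$$
3H+\frac{512h^2L^3T}B\le\frac{3M}{8\Lambda}+\frac M{4\Lambda}<\frac M\Lambda.\qquad\square
$$

**Lemma 3.6** *Algorithm 2.4 runs in time $n^{O(1)}$.*

*Proof* The set $X$ only grows, so $M\le13kW$ in every round. Hence the numbers of guesses, rounds, phases, purchases and outermost calls of Build are polynomial. Every call satisfies $a+\|w\|_\infty\le M$. All costs and thresholds are therefore rational numbers of polynomial length, and each bisection takes $O(\log n)$ trials.

It remains to count the recursive calls below one outermost call. Label a call at depth $g\le h$ by its window, and by the sets $K_0,\dots,K_g$ and the sizes $a_0,\dots,a_g$ chosen on the way to it. Its set $S=K_0\cap\dots\cap K_g$ is nonempty. Each facility lies in $O(hLn^{1/h})$ members of $\mathcal K_r$, where we take $n$ to be the length of the padded instance. So the number of labels is at most

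$$
n^{O(1)}\big(O(hLn^{1/h}\log n)\big)^{h+1}=n^{O(1)}(\log n)^{O(h)}.
$$

A call of size $a$ makes $O((a/a')\log n)$ calls with a given part and a given pair $(a',K)$. The ratios of the sizes telescope, so at most $M\cdot(O(\log n))^h$ calls have the same label. The total number of calls is thus $n^{O(1)}(\log n)^{O(h)}$. This is polynomial, because $h\le\kappa$ and $\kappa^{h-1}<k$ give

$$
(\log n)^h\le h!\exp(\log n)\le\kappa^hn^2\le\kappa kn^2.\qquad\square
$$

*Proof of Theorem 3.1* Let $C^*$ be the connection cost of the optimal solution. By the triangle inequality, the one-level instance for level $t$ in Step 1 has a solution of cost at most $kf(X^*\cap F_t)+C^*$. The $k$ solutions found therefore cost at most $6k\,\mathrm{OPT}$ together, and $f(X_0)\le6\,\mathrm{OPT}$.

Their assignments may be taken integral. Send each client through its $k$ assigned facilities and back to itself. Under $c$, this costs at most twice the sum of the assignment costs, and hence at most $12k\,\mathrm{OPT}$. Thus $\mathrm{OPT}\le T_0\le16k\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the algorithm returns an optimal solution in Step 1. Otherwise some guess satisfies $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$. For this guess $\Phi(X_0)\le12kW+W\le13kW$, so Step 3 is performed.

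Suppose that some round for this guess ends with $\Phi(Y)>(1-\delta)M$. By (11) and $\Delta\le M$,

$$
\Delta>(1-\delta)M\ge\frac M2\qquad\text{and}\qquad\sum_{i\in Y}(u_i-z_i)\pi_i<\delta M.
$$

Then Lemmas 3.4 and 3.5 contradict each other. So every round multiplies $\Phi(X)$ by at most $1-\delta$. Since $(1-\delta)^{(L+4)/\delta}\le1/(16k)$, Step 3 ends with $\Phi(X)\le3\Lambda W$.

A routing of length at most $13kW$ uses no distance that was truncated to $14kW$. The connection cost of the candidate is therefore at most

$$
\frac TW\,\Phi(X)\le3\Lambda T=O(L^5)\,\mathrm{OPT}.
$$

By (3), a purchased bundle of size $a$ has opening cost at most $192Ba$, and it marks $a$ steps. By (1), one round spends at most $192B\cdot8LM=O(h^2L^4\Lambda)T=O(L^{11})T$. There are $O(L^5)$ rounds, so the opening cost of the candidate is $O(L^{16})\,\mathrm{OPT}$.

Every candidate is feasible by construction, and Lemma 3.6 bounds the running time. □

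As in Du et al. (2010), scaling the opening costs refines the guarantee. Multiply them by $L^{11}$ and run Algorithm 2.4, but compare the candidates under the original costs. For any feasible solution SOL, the scaled optimum $\mathrm{OPT}'$ is at most $L^{11}F^{\mathrm{SOL}}+C^{\mathrm{SOL}}$. Under the original costs, the candidate of Theorem 3.1 has opening cost and connection cost $O(L^5)\,\mathrm{OPT}'$ each. This proves the following.

**Corollary 3.7** *For the metric $k$-CFLP with unit demands, integer capacities and $k\ge2$, one can compute in deterministic polynomial time a feasible solution* ALG *such that, for every feasible solution* SOL,

$$
F^{\mathrm{ALG}}+C^{\mathrm{ALG}}\le O(\log^{16}k)\,F^{\mathrm{SOL}}+O(\log^5k)\,C^{\mathrm{SOL}}.
$$

## 4 Discussions

We have shown that the metric $k$-CFLP with unit demands and integer capacities can be approximated within a factor polylogarithmic in the number of levels. Du et al. (2010) asked for a lower bound specific to the $k$-CFLP. Theorem 3.1 limits the possible answers: in this model, no hardness factor can grow like a positive power of $k$.

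Two features of the proof keep the size of the instance out of the factor. The dual function $\Pi_I$ ties each optimal facility to at most two scales per window, so the number of scales does not matter. The overlap of the sparse covers does depend on $n$, but it affects only the running time.

The constants are large, and for small $k$ the guarantee of Du et al. (2010) is better. We have not optimized the exponent 16, and we do not determine the best possible power of $\log k$. Splittable integer demands written in unary are covered by making copies of the clients. Our proof does not cover demands written in binary or fractional capacities, since it needs routings that consist of polynomially many unit steps.
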